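\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Opt}{\mathcal{O}}
\newcommand{\alg}{\texttt{alg}}
\newcommand{\TTL}{\textsf{TTL}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\TP}{\Theta_{\mathbb{P}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{How a Greedy Cache Slows Down Random Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A restart strategy for a Las Vegas algorithm can keep up to $m$ of its
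  timed-out runs suspended, and resume them when a larger threshold comes up.
  Ashur and Har-Peled proposed such a cache, and stated that it preserves the
  $O(\Opt\log\Opt)$ running time of their strategies, where $\Opt$ is the
  optimal expected time for a known distribution. We ask how the running time
  depends on $m$ under the greedy rule, which resumes the run that is closest
  to the threshold from below, and evicts the shortest run.

  This rule turns out to be patience sorting. When each threshold is $t$ with
  probability proportional to $1/t^2$, the worst-case time needed to reach any
  fixed success probability is
  \[
    \Theta\Bigl(\Opt\,\min(m,\sqrt{\Opt})\,\log\bigl(2+\Opt^{3/2}/m\bigr)\Bigr)
    \qquad\text{for all } 1\le m\le\infty .
  \]
  Thus an unbounded greedy cache raises $\Opt\log\Opt$ to $\Opt^{3/2}$. We find
  the leading constant whenever $1\ll m\ll\Opt^{3/2}$. If $m\to\infty$ and
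  $m=\Opt^{o(1)}$, the cache makes the search $(1+o(1))\,m/4$ times slower. No
  threshold distribution with non-increasing probabilities avoids the exponent
  $3/2$ for $m=\infty$, or a loss linear in $m$ for fixed $m$. We also give
  three small changes to the search, each of which restores $O(\Opt\log\Opt)$
  for all cache sizes.
\end{abstract}

\section{Introduction}

Let $\alg$ be a randomized algorithm whose running time $X$ has an unknown
distribution, and may be infinite. A restart strategy works in rounds. In round
$i$ it starts a copy of $\alg$, and gives up on it after $t_i$ seconds. The
threshold $t_i$ is the \emph{time to live} (\TTL) of the round. Luby, Sinclair
and Zuckerman \cite{LSZ93} found a sequence of \TTL{}s, the \emph{counter
search}, that succeeds in expected time $O(\Opt\log\Opt)$. Here $\Opt$ is the
best expected time for a strategy that knows the distribution of $X$. Ashur and
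Har-Peled \cite{AH25} obtained a high-probability version of this guarantee from
the \emph{$\zeta(2)$ search}, which draws independent \TTL{}s with
$\Prob{t_i=s}\propto 1/s^2$.

They also suggested keeping some timed-out runs in a cache. If a suspended run
has already used $5$ seconds, then a round with \TTL{} $6$ can be served in one
second. The price is that the round is no longer an independent attempt. This
paper works out the balance between these two effects.

\begin{example}
  Suppose $\alg$ either stops after two seconds or never stops, and the \TTL{}s
  are $2,5,3,6,4,7$. Without a cache, they provide six attempts for $27$
  seconds. With a cache, one run can serve $2,5,6,7$ and another can serve
  $3,4$. This takes only $11$ seconds, but provides only two attempts. The cost
  of an attempt went up from $4.5$ to $5.5$ seconds.
\end{example}

\paragraph{The caching model.}
The \emph{age} of a run is the time it has received so far. Round $i$ either
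starts a fresh run, or resumes a cached run of age strictly less than $t_i$. It
continues this run until its age is $t_i$, and pays only for the additional
time. At most $m$ runs are kept between rounds, and the rest are killed. A
\emph{caching rule} decides which run to resume and which to kill. It may use
the \TTL{}s, but does not look inside the runs. The case $m=0$ is plain
restarting.

\paragraph{The greedy rule.}
The \emph{greedy} rule resumes the oldest cached run of age less than $t_i$, and
starts a fresh run only if there is none. When the cache overflows, it kills a
youngest run. This makes the current round as cheap as possible. For $m=\infty$,
it even minimizes the total work on every prefix of every \TTL{} sequence, among
all rules (Lemma~\ref{lem:patience}).

\paragraph{Measuring the running time.}
The $\zeta(2)$ distribution has infinite mean. Hence the search has infinite
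expected time whenever $\alg$ can run forever, with or without a cache. We
therefore fix a failure probability $\delta\in(0,1)$, and put
$\lambda=\ln(1/\delta)$. The \emph{budget} $B_m(\Opt)$ of a strategy with cache
size $m$ is the least time within which it succeeds with probability at least
$1-\delta$, on every algorithm whose optimal expected time is at most $\Opt$.
Constants in bounds on budgets may depend on $\delta$, but not on $m$.

\paragraph{Relevant literature.}
The cached strategies appear in \cite{AH25}, and in the work of Amato, Ashur and
Har-Peled on motion planning \cite{AAH25}, which also specifies that the
youngest runs are evicted. Both papers state, without proof, that caching keeps
an optimal strategy optimal. Neither description says which eligible run is
resumed, and we make no claim about their implementation. We are not aware of an
earlier analysis of these strategies. Scaman \cite{Sca23} refined the bounds of
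\cite{LSZ93} for plain restarts. Finkelstein, Markovitch and Rivlin \cite{FMR03}
studied suspending and resuming for known distributions. Kao, Ma, Sipser and Yin
\cite{KMSY98} studied switching between several different algorithms when only
some of them fit in memory.

The link between patience sorting and longest monotone subsequences is
classical, see \cite{AD99}. We use the theorem of Vershik and Kerov \cite{VK77}
and Logan and Shepp \cite{LS77}: the longest decreasing subsequence of a uniform
permutation of size $n$, divided by $\sqrt n$, tends to $2$ in probability. Ties
between \TTL{}s matter here, and we handle them by the method of sources and
sinks of Cator and Groeneboom \cite{CG05}. The closest uses of this method are
by Gerin \cite{Ger24}, for weakly monotone subsequences with equally likely
letters, and by Basdevant, Gerin and Marivain \cite{BGM25}, for strictly
monotone subsequences with non-uniform letters. Appendix~\ref{app:chains} adapts
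their technique to weakly monotone subsequences with non-uniform letters.

\paragraph{Our contribution.}
Without a cache, the $\zeta(2)$ search has budget
$(1+o(1))\lambda\Opt\ln\Opt$ (Lemma~\ref{lem:base}). We prove the following.
\begin{enumerate}[label=(\Roman*)]
\item \textsf{Every cache size.} With a greedy cache of size $1\le m\le\infty$,
  the $\zeta(2)$ search has budget
  \[
    B_m(\Opt)=\Theta\Bigl(\Opt\,\min(m,\sqrt{\Opt})\,
    \log\bigl(2+\Opt^{3/2}/m\bigr)\Bigr).
  \]
  The same holds for the random counter search of \cite{AH25}, see
  Theorem~\ref{thm:order}. So, for these searches and this rule, the optimality
  statement of \cite{AH25,AAH25} holds if $m$ is bounded, and fails if $m$ grows
  with $\Opt$ at any rate.

\item \textsf{The leading constant.} For the $\zeta(2)$ search with a greedy
  cache, Theorem~\ref{thm:sharp} gives the budget up to a factor $1+o(1)$
  whenever $1\ll m\ll\Opt^{3/2}$. In particular,
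  \[
    B_m(\Opt)\sim
    \begin{cases}
      \frac{\lambda}{4}\,m\,\Opt\ln(\Opt/m) & \text{if } 1\ll m\ll\sqrt{\Opt},\\[2pt]
      \frac{\gamma}{2}\,(\lambda\Opt)^{3/2}\ln(\Opt^{3/2}/m)
        & \text{if } \sqrt{\Opt}\ll m\ll\Opt^{3/2},
    \end{cases}
  \]
  where $\gamma\approx0.271$. Here $a\ll b$ means $a=o(b)$.

\item \textsf{Retuning does not help.} Draw the \TTL{}s independently from any
  distribution on $1,2,\ldots$ with non-increasing probabilities, and use the
  greedy rule. Then $B_\infty(\Opt)=\Omega(\Opt^{3/2})$, and
  $B_m(\Opt)=\Omega(m\,\Opt\log\Opt)$ for each fixed $m$, both for arbitrarily
  large values of $\Opt$. See Theorem~\ref{thm:barrier}.

\item \textsf{Safe caching.} The counter search keeps its guarantee under every
  caching rule. The $\zeta(2)$ search has budget $O(\Opt\log\Opt)$, uniformly in
  $m$, after any one of three changes: round the \TTL{}s up to powers of two,
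  resume only runs of age at most $t_i/2$, or resume the youngest run instead of
  the oldest. See Theorem~\ref{thm:safe}.
\end{enumerate}

\section{The cache and its front}

\paragraph*{Settings and basic definitions.}
Time is measured in whole seconds, so $X\in\{1,2,\ldots\}\cup\{\infty\}$. By
\cite{LSZ93}, the optimal expected time of $\alg$ is
\[
  \inf_{s\ge1}\frac{\Ex{\min(X,s)}}{\Prob{X\le s}} .
\]
Throughout, $\Opt\ge2$ is an upper bound on this quantity. In the spirit of
\cite{AH25}, we call $(k,t)$ a \emph{profile} of $\alg$ if $\Prob{X\le t}\ge1/k$.
Here $k\ge1$ is real and $t$ is an integer. The hardest algorithm with this
profile, denoted $\alg_{k,t}$, stops at time $t$ with probability $1/k$, and
otherwise never stops. Its optimal expected time is $kt$. The following is a
variant of a standard estimate \cite{LSZ93}.

\begin{lemma}\label{lem:profile}
  For each $\eps\in(0,1/2]$, $\alg$ has a profile $(k,t)$ such that either
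  $kt\le\Opt/(1-\eps)$, or $k=1/\eps$ and $t\le\Opt/(1-\eps)$. In particular, it
  has a profile with $kt\le4\Opt$.
\end{lemma}
\begin{proof}
  Let $t_0$ be the least integer with $\Prob{X\le t_0}\ge\eps$, or $\infty$ if
  there is none. Then $\Ex{\min(X,s)}\ge(1-\eps)\min(s,t_0)$ for all $s$. Hence
  $\Opt/(1-\eps)$ is at least the smaller of $t_0$ and
  $\min_s s/\Prob{X\le s}$. The last minimum is attained, since the ratio is at
  least $s$.
\end{proof}

\subsection{The greedy cache is patience sorting}

Until some run succeeds, the simulator learns nothing. We can thus define its
\emph{schedule} for all rounds, by pretending that no run ever stops. After any
number of rounds, let
\begin{itemize}[itemsep=0pt]
\item $N(t)$ be the number of \TTL{}s so far that are at least $t$,
\item $L(t)$ be the length of the longest non-increasing subsequence of these
  \TTL{}s, and
\item $F(t)$ be the number of distinct runs, cached or killed, that have reached
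  age $t$.
\end{itemize}
The function $F$ is the \emph{front} of \cite{AH25}, with the axes exchanged. The
total work is $W=\sum_{t\ge1}F(t)$.

\begin{lemma}\label{lem:patience}
  (A) Under every caching rule, $L(t)\le F(t)\le N(t)$.

  (B) Under the greedy rule with $m\ge1$, if $L(t)<m$ then $F(t)=L(t)$. In
  particular, for $m=\infty$ the greedy rule minimizes $W$.

  (C) Under the greedy rule with $m\ge1$, once $L(t)\ge m$, every later round
  with \TTL{} at most $t$ starts a fresh run.
\end{lemma}
\begin{proof}
  (A) The rounds served by one run have strictly increasing \TTL{}s, so the terms
  of a non-increasing subsequence are served by distinct runs. Also, a run can
  reach age $t$ only in a round with \TTL{} at least $t$.

  For (B) and (C), let $a_j$ be the largest possible last term of a
  non-increasing subsequence of length $j$, with $a_j=0$ if there is none. Then
  $a_1\ge a_2\ge\cdots$, and $L(t)$ is the number of indices with $a_j\ge t$. A
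  new \TTL{} $\tau$ changes exactly one entry: the first $a_j<\tau$ becomes
  $\tau$. This is one step of patience sorting.

  List the cached ages in non-increasing order, padded with zeros to length $m$.
  The greedy rule replaces the first entry smaller than $\tau$ by $\tau$. If there
  is no such entry, it starts a fresh run of age $\tau\le a_m$, and the eviction
  leaves the list unchanged. By induction, the list is always $a_1,\ldots,a_m$.

  Since $a_m$ never decreases, all killed runs have age at most $a_m$. If
  $L(t)<m$ then $a_m<t$, so all runs that reached age $t$ are cached, and there are
  $L(t)$ of them. If $L(t)\ge m$, then from now on all cached ages are at least
  $t$.
\end{proof}

\subsection{Random thresholds}

Suppose that the \TTL{}s are independent, and equal $s$ with probability
proportional to a weight $q_s$. We index the rounds by an auxiliary
\emph{clock}, on which the \TTL{}s equal to $s$ arrive as a Poisson process of rate
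$q_s$, independently for different $s$. This does not change the law of the
sequence. The clock is only a device for the analysis, and is not the running
time. We write $N_x,L_x,F_x,W_x$ for the values at clock $x$, and put
\[
  G(t)=\sum_{s\ge t}q_s,\qquad g(t)=\max_{s\ge t}q_s,\qquad
  H(t)=\sum_{s\le t}s\,q_s .
\]
Let $S$ be the clock value of the successful round, and let $T$ be the running
time of the simulation. If $S\le x$ then $T\le W_x$, and if $S>x$ then $T>W_x$.
Distinct runs are independent, so an algorithm with profile $(k,t)$ satisfies
\begin{equation}\label{eq:fail}
  \Prob{S>x\mid\text{schedule}}\le(1-1/k)^{F_x(t)},
  \qquad\text{with equality for }\alg_{k,t}.
\end{equation}
For $\alg_{k,t}$ and the greedy rule, Lemma~\ref{lem:patience}(B) and Markov's
inequality then give
\begin{equation}\label{eq:early}
  \Prob{S\le x}\le\Prob{L_x(t)\ge m}+\frac{\Ex{L_x(t)}}{k}
  \le\frac{2\,\Ex{L_x(t)}}{\min(k,m)} .
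\end{equation}

\begin{lemma}\label{lem:lis}
  Assume $G(t)>0$.

  (A) We have $\Ex{L_x(t)}\le x\,g(t)+2\sqrt{x\,G(t)}$.

  (B) For each $\eps>0$ there is a constant $C$, depending only on $\eps$, such
  that $\Prob{L_x(t)\ge\ell}\ge1-\eps$ whenever $\ell\ge1$ and
  $x\ge C\min\bigl(\ell/g(t),\,\ell^2/G(t)\bigr)$.
\end{lemma}
\begin{proof}
  Part (A) is proved in Appendix~\ref{app:chains}. For (B), if $xg(t)\ge C\ell$,
  use the copies of the most likely value $s\ge t$. Their number is Poisson with
  mean at least $C\ell$. Otherwise, $N_x(t)$ is Poisson with mean at least
  $C\ell^2$. Break the ties among these \TTL{}s at random. The result is a uniform
  permutation, whose decreasing subsequences are non-increasing subsequences of
  the \TTL{}s. Now apply \cite{VK77,LS77}.
\end{proof}

We call the weights \emph{quadratic} if $q_s=\Theta(1/s^2)$. For the $\zeta(2)$
search we take $q_s=1/s^2$. The random counter search of \cite{AH25} gives each
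$b$-bit number the probability $2\cdot4^{-b}$, so it is quadratic too. For
quadratic weights, $g(t)=\Theta(1/t^2)$, $G(t)=\Theta(1/t)$, and the \TTL{}s in
$[t,2t)$ arrive at rate $\Theta(1/t)$. The condition in
Lemma~\ref{lem:lis}(B) becomes $x\ge C\,\ell t\min(\ell,t)$, with a different $C$.

We write $Y=\OP(f)$ if for each $\eps>0$ there is a $C$, depending only on $\eps$
and the weights, with $\Prob{|Y|>Cf}\le\eps$. We write $Y=\TP(f)$ if also
$f=\OP(Y)$, and $Y=\oP(f)$ if $Y/f\to0$ in probability. \emph{With high
probability} means with probability tending to one. A sum of \TTL{}s over a clock
interval is compound Poisson. Thus, over an interval of length $x$, the sum of
$\phi(t_i)$ has mean $x\sum_s q_s\phi(s)$ and variance $x\sum_s q_s\phi(s)^2$.

The cacheless search serves as our point of comparison.

\begin{lemma}\label{lem:base}
  For the $\zeta(2)$ search without a cache,
  $B_0(\Opt)=(1+o(1))\lambda\Opt\ln\Opt$.
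\end{lemma}
\begin{proof}
  The sum of the \TTL{}s of value at most $x$ that arrive by clock $x$ has mean
  $x\ln x+O(x)$ and variance $O(x^2)$. There are $\OP(1)$ larger ones, each of
  size $\OP(x)$. So $W_x=x\ln x+\OP(x)$. The variable $S$ is exponential, with
  rate $\Ex{G(X)}\ge\Ex{1/X}\ge1/\Opt$. The last inequality is
  \cite[Lemma~4]{Sca23}. For $\alg_{\Opt/t,\,t}$ with $t=\lfloor\sqrt{\Opt}\rfloor$,
  the rate is $(1+o(1))/\Opt$.
\end{proof}

\section{Random search with a greedy cache}

In this section the weights are quadratic, the rule is greedy, and
$1\le m\le\infty$. We bound the work done by a given clock value, and then the
clock value of the success.

\subsection{The total work}

At clock $x$, the youngest cached run has age roughly
\[
  \theta_m(x)=\max\bigl(1,\;x/m^2,\;\sqrt{x/m}\,\bigr).
\]
Smaller \TTL{}s get no help from the cache, while larger ones cost only $\OP(x)$
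in total.

\begin{lemma}\label{lem:work}
  Let $x\to\infty$, with $m$ depending on $x$ arbitrarily. Then
  $W_x=\TP\bigl(x\log(2+x/m)\bigr)$. If also $x/m\to\infty$, then for the
  $\zeta(2)$ search $W_x=(1+\oP(1))\,x\ln\theta_m(x)$.
\end{lemma}
\begin{proof}
  Let $\theta=\theta_m(x)\le x$. For the upper bound, fix $C\ge2$ and let
  $s=\lceil C\theta\rceil$. As $x/\theta^2\le m$ and $x/\theta\le m^2$,
  Lemma~\ref{lem:lis}(A) gives $\Ex{L_x(s)}=O(m/\sqrt C)$. So with probability
  $1-O(1/\sqrt C)$ we have $L_x(s)<m$, and no \TTL{} so far exceeds $Cx$. In this
  case Lemma~\ref{lem:patience} gives
  \[
    W_x\le\sum_{t\le s}N_x(t)+\sum_{t\le Cx}L_x(t).
  \]
  The first sum equals $\sum_i\min(t_i,s)$. It has mean $x(H(\theta)+O(\log C))$
  and variance $O(xs)=O(Cx^2)$. The second sum has mean
  $\sum_{t\le Cx}O(x/t^2+\sqrt{x/t}\,)=O(\sqrt C\,x)$. Therefore
  $W_x\le xH(\theta)+\OP(x)$.

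  For the lower bound, first assume $\theta\to\infty$. Fix $\eps>0$, and let
  $s=\lfloor\eta\theta\rfloor$ for a small constant $\eta\in(0,1)$. Then
  $ms\min(m,s)\le\eta x$. If $\eta$ is small enough, Lemma~\ref{lem:lis}(B) gives
  $L_{\eps x}(s)\ge m$ with probability at least $1-\eps$. By
  Lemma~\ref{lem:patience}(C), all \TTL{}s of value at most $s$ in the clock
  interval $(\eps x,x]$ are then paid in full. Their sum has mean
  $(1-\eps)x\bigl(H(\theta)-O(\log(2/\eta))\bigr)$ and variance $O(x^2)$. Hence
  $W_x\ge(1-\oP(1))\,xH(\theta)$. If instead $\theta$ is bounded, we use that each
  of the $\TP(x)$ rounds costs at least one second. Any sequence of parameters has
  a subsequence of one of these two kinds.

  Finally, $\sqrt{x/m}\le\theta\le\max(1,x/m)$, so
  $H(\theta)=\Theta(\log(2+x/m))$. For the $\zeta(2)$ search,
  $H(\theta)=\ln\theta+O(1)$.
\end{proof}

\subsection{The running time}

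An algorithm with profile $(k,t)$ needs about $k$ distinct runs of age $t$.
Without a cache, $k$ \TTL{}s of value at least $t$ provide them. With a greedy
cache, and $k\le\min(m,t)$, about $k^2$ such \TTL{}s are needed.

\begin{lemma}\label{lem:time}
  Let $\kappa=\min(k,m)$ and $\sigma=kt+\kappa t\min(\kappa,t)$. For an algorithm
  with profile $(k,t)$, we have $S=\OP(\sigma)$ and
  $T=\OP\bigl(\sigma\log(2+\sigma/m)\bigr)$. For $\alg_{k,t}$, both bounds hold
  with $\TP$.
\end{lemma}
\begin{proof}
  Fix $\eps\in(0,1/e)$, let $\ell=k\ln(1/\eps)$, and let $x=C\sigma$ for a large
  constant $C=C(\eps)$. We claim that $F_x(t)\ge\ell$ with probability at least
  $1-2\eps$. If $k\le m$, this follows from Lemma~\ref{lem:lis}(B) and
  $F_x(t)\ge L_x(t)$. If $k>m$, the same lemma gives $L_{x/2}(2t)\ge m$ with
  probability at least $1-\eps$. Then every \TTL{} in $[t,2t]$ that arrives during
  $(x/2,x]$ starts a fresh run. The number of these \TTL{}s is Poisson with mean
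  $\Omega(Ck)$, and the claim follows. By \eqref{eq:fail}, $\Prob{S>x}\le3\eps$.

  Now consider $\alg_{k,t}$, and let $x=\eta\sigma$ with $\eta\in(0,1)$. If
  $\sigma\le2kt$, then \eqref{eq:fail} gives
  $\Prob{S\le x}\le\Ex{N_x(t)}/k=O(\eta)$. Otherwise
  $\sigma\le2\kappa t\min(\kappa,t)$, so
  $\Ex{L_x(t)}=O(x/t^2+\sqrt{x/t}\,)=O(\sqrt\eta\,\kappa)$. By \eqref{eq:early},
  $\Prob{S\le x}=O(\sqrt\eta)$.

  The bounds on $T$ follow from Lemma~\ref{lem:work}. For bounded $\sigma$, the
  lower bound is simply $T\ge1$.
\end{proof}

For $m=\infty$, the time on $\alg_{k,t}$ is thus $\TP(kt\min(k,t))$. An unbounded
cache does remove the logarithm when $k$ or $t$ is a constant. The damage occurs
when both are large.

\begin{theorem}\label{thm:order}
  For quadratic weights, and a greedy cache of size $1\le m\le\infty$,
  \[
    B_m(\Opt)=\Theta\Bigl(\Opt\,\min(m,\sqrt{\Opt})\,
    \log\bigl(2+\Opt^{3/2}/m\bigr)\Bigr).
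  \]
\end{theorem}
\begin{proof}
  Let $\mu=\min(m,\sqrt{\Opt})$. Every algorithm has a profile with $kt\le4\Opt$,
  and then $\sigma\le kt\,(1+\min(k,m,t))=O(\mu\Opt)$. On the other hand, for
  $k=\mu$ and $t=\lfloor\Opt/\mu\rfloor$ we have $kt\le\Opt$ and
  $\sigma\ge\mu\Opt/4$. Apply Lemma~\ref{lem:time}, and note that
  $\log(2+\mu\Opt/m)=\Theta\bigl(\log(2+\Opt^{3/2}/m)\bigr)$.
\end{proof}

\subsection{The leading constant}

Here $q_s=1/s^2$. For real $\ell,t>0$, define
\[
  \psi(\ell,t)=\max_{0<a<t}\;a^2\bigl(\ell-a\artanh(a/t)\bigr).
\]
This function is continuous, increasing in both arguments, and homogeneous of
degree three. Moreover,
\begin{equation}\label{eq:psi}
  \ell t\min(\ell,t)/8\;\le\;\psi(\ell,t)\;\le\;\ell t\min(\ell/4,\,t).
\end{equation}
The upper bound follows from $\artanh u\ge u$ and $a<t$. For the lower bound, take
$a^2=t\min(\ell,t)/4$, and use $\artanh u\le2u$ for $u\le1/2$. The next lemma says
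that $\psi(\ell,t)$ is the clock value at which $L(t)$ reaches $\ell$.

\begin{lemma}[Proof in Appendix~\ref{app:shape}]\label{lem:shape}
  Let $\ell\to\infty$, let $t$ be an integer with $\ell=O(t)$, and let
  $x=\psi(\ell,t)$. Then $L_x(t)=(1+\oP(1))\,\ell$.
\end{lemma}

\begin{theorem}\label{thm:sharp}
  Consider the $\zeta(2)$ search with a greedy cache, where $\Opt\to\infty$ and
  $1\ll m\ll\Opt^{3/2}$. Then
  \[
    B_m(\Opt)=(1+o(1))\,\nu\ln\theta_m(\nu),\qquad\text{where}\qquad
    \nu=\max_{0<\ell\le m}\psi(\ell,\lambda\Opt/\ell).
  \]
  If $m\ll\sqrt{\Opt}$, this is $(1+o(1))\frac{\lambda}{4}m\Opt\ln(\Opt/m)$. If
  $m\gg\sqrt{\Opt}$, it is
  $(1+o(1))\frac{\gamma}{2}(\lambda\Opt)^{3/2}\ln(\Opt^{3/2}/m)$, where
  \[
    \gamma=\max_{0<u<1}\sqrt{\frac{4u^3}{27\artanh u}}\approx0.271 .
  \]
\end{theorem}
\begin{proof}
  Let $z=\lambda\Opt$ and $\mu=\min(m,\sqrt{\Opt})$. By \eqref{eq:psi},
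  $\nu=\Theta(\mu\Opt)$, and the maximum defining $\nu$ is attained at some
  $\ell=\Theta(\mu)$. As $\nu/m\to\infty$, Lemma~\ref{lem:work} gives
  $W_{c\nu}=(1+\oP(1))\,c\nu\ln\theta_m(\nu)$ for each constant $c>0$. It remains
  to locate the worst-case $(1-\delta)$-quantile of $S$. Fix a small $\eps>0$.

  \emph{Lower bound.} Take the maximizing $\ell\le m$, and let
  $t=\lceil z/\ell\rceil$ and $k=\Opt/t$. Then $\ell=O(t)$ and
  $k=(1+o(1))\ell/\lambda$. Let $x=(1-\eps)^3\nu$. By homogeneity and
  monotonicity, $x\le\psi((1-\eps)\ell,t)$. By Lemma~\ref{lem:shape}, with high
  probability $L_x(t)\le(1-\eps/2)\ell<m$, and then $F_x(t)=L_x(t)$. For
  $\alg_{k,t}$, equation \eqref{eq:fail} now gives
  \[
    \Prob{S>x}\ge(1-1/k)^{(1-\eps/2)\ell}-o(1)=\delta^{1-\eps/2}-o(1),
  \]
  and $\delta^{1-\eps/2}>\delta$.

  \emph{Upper bound.} Take any sequence of algorithms, with profiles $(k,t)$ given
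  by Lemma~\ref{lem:profile}. Passing to subsequences, we may assume that the same
  alternative of that lemma always holds, and that $k/\mu$ converges in
  $[0,\infty]$. In both alternatives $kt=O(\Opt)$. Let $\sigma$ be as in
  Lemma~\ref{lem:time}. If $k/\mu\to0$, then $\sigma\le kt(1+k)=o(\nu)$. If
  $k/\mu\to\infty$, then
  \[
    \sigma\le kt+\min(m^2t,\,kt^2)=O(\Opt+\mu^2\Opt/k)=o(\nu).
  \]
  In these cases $S=\oP(\nu)$.

  So assume $k=\Theta(\mu)$. Then $k\to\infty$, so $kt\le\Opt/(1-\eps)$. We may
  increase $t$ to the largest integer satisfying this inequality, which makes
  $t=\Theta(\Opt/\mu)=\Omega(k)$. Put
  \[
    \ell=\min\bigl((1+\eps)\lambda k,\,m\bigr),\qquad
    t'=\lceil(1+\eps)t\rceil,\qquad x=\psi\bigl((1+\eps)\ell,\,t'\bigr).
  \]
  For large $\Opt$ we have $\ell t'\le rz$, where $r=(1+\eps)^3/(1-\eps)$. Hence
  $x\le\psi(r\ell,rz/\ell)\le r^3\nu$.

  By Lemma~\ref{lem:shape}, $L_x(t')\ge\ell$ with high probability. If
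  $\ell=(1+\eps)\lambda k$, this gives $F_x(t)\ge(1+\eps)\lambda k$. Otherwise
  $\ell=m$, and every later \TTL{} in $[t,t']$ starts a fresh run. The number of
  those in $(x,x+\eps\nu]$ is Poisson with mean
  $\Omega(\eps^2\nu/t)=\Omega(\eps^2\mu^2)\gg k$. In both cases
  $F_{x+\eps\nu}(t)\ge(1+\eps)\lambda k$ with high probability. By
  \eqref{eq:fail},
  \[
    \Prob{S>(r^3+\eps)\nu}\le\delta^{1+\eps}+o(1),
  \]
  and $\delta^{1+\eps}<\delta$. Letting $\eps\to0$ proves the general formula.

  \emph{The two regimes.} If $m\ll\sqrt{\Opt}$, then $\nu\le mz/4$ by
  \eqref{eq:psi}. Choosing $\ell=m$ and $a^2=z/2$ shows that
  $\nu=(1-o(1))mz/4$. Here $\theta_m(\nu)=\Theta(\Opt/m)$. If $m\gg\sqrt{\Opt}$,
  the constraint $\ell\le m$ is inactive. Writing $t=z/\ell$ and $a=ut$, we get
  \[
    \nu=\max_{0<u<1}\,\max_{t>0}\;u^2\bigl(zt-t^3u\artanh u\bigr)=\gamma z^{3/2},
  \]
  since the inner maximum is at $t^2=z/(3u\artanh u)$. Here
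  $\theta_m(\nu)=\sqrt{\nu/m}$.
\end{proof}

Comparing with Lemma~\ref{lem:base}, if $m\to\infty$ and $m=\Opt^{o(1)}$, then
$B_m(\Opt)/B_0(\Opt)=(1+o(1))\,m/4$, whatever the value of $\delta$.

\section{Changing the strategy}

\subsection{Another monotone distribution does not help}

The $\zeta(2)$ distribution was chosen for a search without a cache. One could
hope that a different tail compensates for the lost attempts. The following shows
that, among monotone distributions, $\zeta(2)$ already has the best order of
growth, both for $m=\infty$ and for fixed $m$.

\begin{theorem}[Proof in Appendix~\ref{app:barrier}]\label{thm:barrier}
  Let the \TTL{}s be independent, with any fixed distribution satisfying
  $q_1\ge q_2\ge\cdots$, and let the rule be greedy. Then

  (A) $\limsup_{\Opt\to\infty}B_\infty(\Opt)/\Opt^{3/2}>0$, and

  (B) $\limsup_{\Opt\to\infty}B_m(\Opt)/(\Opt\ln\Opt)\ge cm$ for each fixed integer
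  $m\ge1$, where $c>0$ depends only on $\delta$.
\end{theorem}

\subsection{Safe ways to cache}

The loss comes from long sequences of slightly increasing \TTL{}s, all served by
the same run. Each of the changes below prevents this.

\begin{theorem}\label{thm:safe}
  The following bounds hold uniformly for $1\le m\le\infty$.

  (A) Under every caching rule, the counter search has expected running time
  $O(\Opt\log\Opt)$.

  (B) The $\zeta(2)$ search has $B_m(\Opt)=O(\Opt\log\Opt)$ in each of these
  cases:
  \begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
  \item every \TTL{} is rounded up to a power of two, and the rule is arbitrary;
  \item the rule never resumes a run of age more than $t_i/2$;
  \item the rule resumes a youngest cached run whenever its age is less than
    $t_i$, and kills a youngest run when the cache overflows.
  \end{enumerate}
\end{theorem}
\begin{proof}
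  Take a profile with $kt\le4\Opt$, and let $2^j$ be the power of two in $[t,2t)$.
  The work never exceeds the sum of the \TTL{}s.

  (A) For $c=1,2,\ldots$, the counter search emits all powers of two that divide
  $c$. By the time $c=2^jn$ is processed, the value $2^j$ has appeared $n$ times.
  So $F(t)\ge n$ by Lemma~\ref{lem:patience}(A), while the sum of the \TTL{}s is at
  most $c(1+\log_2c)$. Therefore
  $\Prob{T>2tn(1+\log_2(2tn))}\le(1-1/k)^n$ for all $n\ge1$. Summing gives
  $\Ex{T}=O(kt\log(2kt))$.

  (B) The sum of the \TTL{}s up to clock $x\ge2$ is $\OP(x\log x)$. By
  \eqref{eq:fail}, it suffices to show, for each integer $\ell\ge1$, that $F(t)$
  reaches $\ell$ by clock $\OP(\ell t)$. In case (i), copies of $2^j$ arrive at
  rate $\Omega(1/t)$, and they are served by distinct runs. In case (ii), each
  \TTL{} in $[t,2t)$ is served by a run whose age was less than $t$, so it
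  increases $F(t)$.

  Consider case (iii). A \TTL{} equal to $1$ always starts a fresh run, so assume
  $t\ge2$. Since $\Prob{t_i=1}=6/\pi^2>1/2$, from some clock value $x_0=\OP(1)$ on,
  the ones form a strict majority of the \TTL{}s drawn. Until the cache is full,
  each such \TTL{} adds a run of age $1$, and each other \TTL{} removes at most one
  run of age $1$. A full cache stays full. So after $x_0$, the cache is always full
  or contains a run of age $1$.

  Hence, after $x_0$, each \TTL{} of value at least $t$ increases $F(t)$, unless the
  cache is full of runs of age at least $t$. After $\ell$ such \TTL{}s, either
  $F(t)\ge\ell$, or the cache is full and $m<\ell$. A full cache changes only by
  raising its smallest age to $t_i$. So after $m$ further \TTL{}s of value at least
  $2t$, all cached ages are at least $2t$. The next $\ell$ \TTL{}s in $[t,2t]$ then
  start fresh runs. These three stages take $\OP(\ell t)$ clock units.
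\end{proof}

\section{Conclusions}

For the $\zeta(2)$ search, the choice of the run to resume decides whether a cache
is harmless. With an unbounded cache, resuming the oldest eligible run minimizes
the work spent on the given \TTL{}s, and leads to a budget of
$\Theta(\Opt^{3/2})$. Resuming the youngest run keeps the budget at
$O(\Opt\log\Opt)$. Rounding the \TTL{}s to powers of two makes the choice
irrelevant, up to a constant factor.

\paragraph{The remaining constants.}
For bounded $m$, and for $m=\Omega(\Opt^{3/2})$, we determined the budget of the
greedy rule only up to a constant factor. The exact constants in these two ranges
are left open.

\begin{thebibliography}{KMSY98}
\small
\bibitem[AAH25]{AAH25} N.~M. Amato, S.~Ashur, and S.~Har-Peled. Faster
  sampling-based motion planning via restarts. arXiv:2506.19016, 2025.
\bibitem[AD99]{AD99} D.~Aldous and P.~Diaconis. Longest increasing subsequences:
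  from patience sorting to the Baik--Deift--Johansson theorem. \emph{Bull. Amer.
  Math. Soc.}, 36:413--432, 1999.
\bibitem[AH25]{AH25} S.~Ashur and S.~Har-Peled. Quickly avoiding a random
  catastrophe. arXiv:2503.04633, 2025.
\bibitem[BGM25]{BGM25} A.-L. Basdevant, L.~Gerin, and M.~Marivain. Longest
  increasing subsequences for distributions with atoms, and an inhomogeneous
  Hammersley process. arXiv:2507.05775, 2025.
\bibitem[Bur56]{Bur56} P.~J. Burke. The output of a queuing system. \emph{Oper.
  Res.}, 4:699--704, 1956.
\bibitem[CG05]{CG05} E.~Cator and P.~Groeneboom. Hammersley's process with sources
  and sinks. \emph{Ann. Probab.}, 33:879--903, 2005.
\bibitem[FMR03]{FMR03} L.~Finkelstein, S.~Markovitch, and E.~Rivlin. Optimal
  schedules for parallelizing anytime algorithms: the case of shared resources.
  \emph{J. Artif. Intell. Res.}, 19:73--138, 2003.
\bibitem[Ger24]{Ger24} L.~Gerin. The Ulam--Hammersley problem for multiset
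  permutations. arXiv:2301.02557, version of March 2024.
\bibitem[KMSY98]{KMSY98} M.-Y. Kao, Y.~Ma, M.~Sipser, and Y.~Yin. Optimal
  constructions of hybrid algorithms. \emph{J. Algorithms}, 29:142--164, 1998.
\bibitem[LS77]{LS77} B.~F. Logan and L.~A. Shepp. A variational problem for random
  Young tableaux. \emph{Adv. Math.}, 26:206--222, 1977.
\bibitem[LSZ93]{LSZ93} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of
  Las Vegas algorithms. \emph{Inform. Process. Lett.}, 47:173--180, 1993.
\bibitem[Sca23]{Sca23} K.~Scaman. Black-box acceleration of Las Vegas algorithms
  and algorithmic reverse Jensen's inequalities. arXiv:2304.11017, 2023.
\bibitem[VK77]{VK77} A.~M. Vershik and S.~V. Kerov. Asymptotics of the Plancherel
  measure of the symmetric group and the limiting form of Young tableaux.
  \emph{Soviet Math. Dokl.}, 18:527--531, 1977.
\end{thebibliography}

\appendix

\section{More on non-increasing subsequences}
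\label{app:chains}

\subsection{Sources and sinks}

Draw a \TTL{} $s$ that arrives at clock $y$ as a point at position $y$ in row $s$.
A \emph{chain} is a sequence of distinct points whose clock values do not decrease
and whose rows do not increase. Thus $L_x(t)$ is the length of the longest chain
in the rows $s\ge t$, up to clock $x$.

Fix a set $J$ of rows, a clock interval $(x',x]$, and $\beta>\max_{s\in J}q_s$. We
add two kinds of points, independently of each other and of the \TTL{}s. The
\emph{sources} form a Poisson process of rate $\beta$ on $(x',x]$, in an extra row
above all the others. In each row $s\in J$ we put $D_s$ \emph{sinks} at clock $x'$,
where the $D_s$ are independent and $\Prob{D_s\ge n}=(q_s/\beta)^n$ for $n\ge0$.
The mean of $D_s$ is $d_s(\beta)=q_s/(\beta-q_s)$, and its variance is
$d_s(\beta)(1+d_s(\beta))$. The following is a form of Burke's theorem
\cite{Bur56}. For equal weights, see \cite[Lemmas~6 and~8]{Ger24}.

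\begin{lemma}\label{lem:burke}
  The longest chain of sources, sinks, and \TTL{}s in $(x',x]\times J$ has length
  $Y+\sum_{s\in J}D_s$, where $Y$ is Poisson with mean $\beta(x-x')$.
\end{lemma}
\begin{proof}
  First let $J$ be finite. Let $Z_s(y)$ be the length of the longest chain up to
  clock $y$ that uses only row $s$ and the rows above it. Let $Z_+$ be the same
  function for the next row above $s$, which may be the row of sources. We show,
  going down the rows, that the jumps of $Z_s$ after $x'$ form a Poisson process of
  rate $\beta$.

  The difference $Q=Z_s-Z_+$ starts at $D_s$, and goes up by one at each \TTL{} in
  row $s$. At each jump of $Z_+$ it goes down by one, unless it is zero. By
  induction, $Q$ is a stationary M/M/1 queue with arrival rate $q_s$ and service
  rate $\beta$. The function $Z_s$ jumps exactly at the arrivals and at the unused
  services. The stationary queue, with its unused services marked, is reversible,
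  and reversing time exchanges arrivals with departures. So the jumps of $Z_s$ are
  distributed as the time reversal of the departures together with the unused
  services. These are all the services, which form a Poisson process of rate
  $\beta$.

  Since $Z_s(x')$ counts all the sinks in row $s$ and above, this proves the finite
  case. For infinite $J$, almost surely only finitely many rows are nonempty, as
  $\sum_sq_s<\infty$. The claim follows by taking a limit over finite sets of rows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lis}(A)]
  Adding points cannot shorten the longest chain. So for each $\beta>g(t)$ we have
  $\Ex{L_x(t)}\le\beta x+G(t)/(\beta-g(t))$. Take $\beta=g(t)+\sqrt{G(t)/x}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shape}}
\label{app:shape}

\begin{proof}
  Let $a=ut$ attain the maximum in the definition of $\psi(\ell,t)$, and let
  $\alpha=1/a^2$. Differentiating gives
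  \[
    2\ell/t=3u\artanh u+u^2/(1-u^2).
  \]
  As $\ell=O(t)$, we get $1-u=\Omega(1)$ and $a^2=\Theta(\ell t)$. Together with
  \eqref{eq:psi}, this gives $\alpha x=\Theta(\ell)$ and
  $1/(\alpha t)=\Theta(\ell)$. For $\beta>1/t^2$, let
  \[
    I(\beta)=\int_t^\infty\frac{ds}{\beta s^2-1}
    =\beta^{-1/2}\artanh\bigl(\beta^{-1/2}/t\bigr),
    \qquad \Phi(\beta)=\beta x+I(\beta).
  \]
  By definition $x=\max_\beta(\ell-I(\beta))/\beta$. So $\Phi\ge\ell$, with equality
  at $\alpha$, and thus $\Phi'(\alpha)=0$.

  Let $\beta=(1\pm\eta)\alpha$, where $\eta\ge0$ is at most a small constant. Then
  $\beta s^2-1=\Omega(\alpha s^2)$ for all $s\ge t$. Hence
  $\Phi''(\beta)=O(1/(\alpha^3t))=O(\ell/\alpha^2)$, and
  \begin{equation}\label{eq:flat}
    \Phi\bigl((1\pm\eta)\alpha\bigr)=\ell+O(\eta^2\ell).
  \end{equation}
  Also, $d_s(\beta)=1/(\beta s^2-1)$ is $O(1)$ and decreasing in $s\ge t$, so
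  $\sum_{s\ge t}d_s(\beta)=I(\beta)+O(1)$. All the Poisson variables and sums of
  sinks below therefore have variance $O(\ell)$, and are within $\oP(\ell)$ of
  their means.

  Add sources and sinks with parameter $\alpha$ to the rows $s\ge t$ on $(0,x]$. By
  Lemma~\ref{lem:burke}, the longest chain has length $Z=\ell+\oP(\ell)$. As
  $L_x(t)\le Z$, this proves the upper bound. For the lower bound we show that a
  longest chain uses few added points. Fix $\eps\in(0,1/2)$, let
  $R=\lceil t/\eps\rceil$, and consider two types of chains.

  The first type contains a source with clock value above $\eps x$. All points of
  such a chain up to clock $\eps x$ are sources. To bound the rest, raise the rate
  of the sources on $(\eps x,x]$ to $\beta=(1+\eta)\alpha$, add sinks with
  parameter $\beta$ at clock $\eps x$, and apply Lemma~\ref{lem:burke}. All chains
  of this type have length at most
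  \[
    \eps\alpha x+(1-\eps)\beta x+I(\beta)+\oP(\ell)
    =\Phi(\beta)-\eps\eta\alpha x+\oP(\ell).
  \]

  The second type contains a sink in one of the rows $t,\ldots,R$. All points of
  such a chain above row $R$ are sinks. To bound the rest, let
  $\beta=(1-\eta)\alpha$. The sink counts for $\beta$ stochastically dominate those
  for $\alpha$, so we can add sinks in the rows $t,\ldots,R$ to obtain parameter
  $\beta$. Add new sources of rate $\beta$, and apply Lemma~\ref{lem:burke} to these
  rows. All chains of this type have length at most
  \[
    \sum_{s>R}d_s(\alpha)+\beta x+\sum_{s=t}^{R}d_s(\beta)+\oP(\ell)
    \le\Phi(\beta)-\frac{\eta\,G(R+1)}{\alpha}+\oP(\ell),
  \]
  because $d_s(\beta)-d_s(\alpha)\ge\eta q_s/\alpha$.

  By \eqref{eq:flat}, both bounds are at most
  $\ell-\Omega(\eps\eta\ell)+O(\eta^2\ell)+\oP(\ell)$. Take $\eta$ to be a small
  constant multiple of $\eps$. Then, with high probability, a longest chain is of
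  neither type. Its added points are sources up to clock $\eps x$, or sinks above
  row $R$, and there are $O(\eps\ell)+\oP(\ell)$ of those. Thus
  $L_x(t)\ge\ell-O(\eps\ell)-\oP(\ell)$ with high probability, and $\eps$ is
  arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}
\label{app:barrier}

\begin{proof}
  Normalize $\sum_sq_s=1$. We may assume $G(t)>0$ for all $t$, since otherwise the
  budget is infinite for large $\Opt$. Let $\rho=(1-\delta)/2$ and
  $\eta=(\rho/6)^2$.

  Monotonicity gives $g(2t)\le G(t)/t$. Let $1\le k\le\min(m,t)$ and
  $x=\eta k^2/G(t)$. By Lemma~\ref{lem:lis}(A),
  $\Ex{L_x(2t)}\le\eta k^2/t+2\sqrt\eta\,k\le3\sqrt\eta\,k$. By \eqref{eq:early},
  $\Prob{S\le x}\le\rho$ for $\alg_{k,2t}$. Consequently, for this $x$,
  \begin{equation}\label{eq:star}
    \Prob{W_x\ge y}>1-\rho\quad\Longrightarrow\quad B_m(2kt)\ge y .
  \end{equation}
  Each round costs at least one second, so $W_x\ge x/2$ with high probability as
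  $x\to\infty$.

  \medskip\noindent
  (A) Take $k=t$, and let $h(t)=tG(t)$, so that $x=\eta t^3/h(t)$. If $h$ is
  bounded along some infinite sequence, then \eqref{eq:star} with $y=x/2$ gives
  $B_\infty(2t^2)=\Omega(t^3)$ along this sequence.

  Otherwise $h(t)\to\infty$. Let $s(t)=\lceil\eps t^3\rceil$ for a small constant
  $\eps>0$. Then $h(s(t))\ge h(t)$ for infinitely many $t$, as otherwise $h$ would
  decrease along the iterates of $s$ from a large starting point. For such large
  $t$, the expected number of \TTL{}s of value at least $s(t)$ by clock $x$ is
  \[
    x\,G(s(t))=\frac{\eta t^3}{s(t)}\cdot\frac{h(s(t))}{h(t)}\ge\frac{\eta}{2\eps}.
  \]
  For small $\eps$, at least one arrives with probability more than $1-\rho$. The
  work is at least the largest \TTL{}, so \eqref{eq:star} gives
  $B_\infty(2t^2)\ge\eps t^3$.

  \medskip\noindent
  (B) Fix $m$. We may assume $B_m(\Opt)=O(\Opt\log\Opt)$, as otherwise the upper
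  limit is infinite. In this part, constants in $O$ and $\Omega$ may depend on $m$
  and on the distribution.

  We need one estimate on the work. By Lemma~\ref{lem:lis}(B), there is a
  $C=C(\delta)\ge1$ such that $xG(s)\ge Cm^2$ implies $L_{x/2}(s)\ge m$ with
  probability at least $1-\rho/2$. The \TTL{}s of value at most $s$ in $(x/2,x]$
  are then paid in full. Their sum has mean $xH(s)/2$ and variance at most
  $sxH(s)/2$. By Chebyshev's inequality,
  \begin{equation}\label{eq:paid}
    xG(s)\ge Cm^2\ \text{ and }\ s=o(xH(s))\quad\Longrightarrow\quad
    \Prob{W_x\ge xH(s)/4}\ge1-\rho/2-o(1).
  \end{equation}

  We first bound the tail of the distribution from both sides. Applying
  \eqref{eq:star} with $k=1$ and $y=x/2$ gives $G(t)=\Omega(1/(t\log t))$. Next
  consider $\alg_{t^2,1}$ and $x=\eta t^2$. By \eqref{eq:fail},
  $\Prob{S\le x}\le\eta\le\rho$. Since $xG(t)\to\infty$, we can apply
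  \eqref{eq:paid} with $s=t$, and get $\eta t^2H(t)/4\le B_m(t^2)$ for large $t$.
  Hence $H(t)=O(\log t)$. It follows that
  \[
    G(t)\le\sum_{j\ge0}\frac{H(2^{j+1}t)}{2^jt}=O\Bigl(\frac{\log t}{t}\Bigr),
    \qquad
    \Gamma(t):=\sum_{s\le t}G(s)=H(t)+tG(t+1)=O(\log t).
  \]

  We claim that $tG(t)\le4\Gamma(t)/j$ for infinitely many $t=2^j$. If not, then for
  all large $j$,
  \[
    \Gamma(2^j)-\Gamma(2^{j-1})\ge2^{j-1}G(2^j)>2\,\Gamma(2^j)/j .
  \]
  So $\Gamma(2^j)>\frac{j}{j-2}\Gamma(2^{j-1})$, which gives
  $\Gamma(2^j)=\Omega(j^2)$, a contradiction.

  Take a large $t=2^j$ as in the claim, $k=m$, and $x=\eta m^2/G(t)$. Let $s$ be the
  largest integer with $G(s)\ge(C/\eta)G(t)$. It exists for large $t$, and satisfies
  $s<t$ and $xG(s)\ge Cm^2$. Since $\Gamma(t)=\sum_rq_r\min(r,t)$, we have
  \[
    H(s)\ge\Gamma(t)-tG(s+1)\ge\Gamma(t)-(C/\eta)\,tG(t)\ge\Gamma(t)/2 .
  \]
  Therefore $xH(s)\ge\eta m^2tj/8$, and in particular $s=o(xH(s))$. By
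  \eqref{eq:paid} and \eqref{eq:star}, $B_m(2mt)\ge\eta m^2tj/32$. For $\Opt=2mt$ and
  large $j$, this is at least $(\eta/64)\,m\,\Opt\ln\Opt$.
\end{proof}

\end{document}
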